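# A One-Recursion Proof of the Convergence of Hybrid Steepest-Descent Methods for Boundedly Lipschitzian and Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

Let $F$ be a boundedly Lipschitzian, strongly monotone operator on a real Hilbert space, and let $C\neq\emptyset$ be the common fixed point set of one or finitely many strict pseudo-contractions. He and Liang proved that three hybrid steepest-descent algorithms, started in $C$ and run with suitable slowly varying parameters, converge strongly to the solution of $\mathrm{VI}(C,F)$. We prove their theorems with a single scalar recursion whose error term telescopes. The proof needs no asymptotic regularity, demiclosedness or weak compactness, and the only theorem it quotes is Banach's contraction principle. It also shows that their hypothesis on the variation of the relaxation parameters can be omitted.

## 1. Introduction

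Let $H$ be a real Hilbert space, $C\subset H$ a nonempty set, and $F:H\to H$ an operator. The variational inequality $\mathrm{VI}(C,F)$, which goes back to Stampacchia [1], asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Yamada [2] introduced the hybrid steepest-descent method for the case where $C$ is the fixed point set of a nonexpansive mapping and $F$ is Lipschitzian and strongly monotone; see also [3]. It generalizes Halpern's iteration [4]. He and Xu [5] allowed $F$ to be boundedly Lipschitzian, and He and Liang [6] then allowed $C$ to be the fixed point set of a strict pseudo-contraction $T$. Their main result is recalled as Theorem 3.1 below.

The shortest proofs known to us for theorems of this strength follow Wittmann [7] and Xu [8], and have three stages.

(a) A first recursion, for $\|x_{n+1}-x_n\|$, gives asymptotic regularity: $\|x_n-Tx_n\|\to0$.

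(b) From this one deduces $\limsup_n\langle -Fx^*,x_n-x^*\rangle\le0$. The deduction uses either weak compactness and demiclosedness, as in [6] and [9, Theorem 30.1], or Browder's approximating path [10], as in [11–13].

(c) A second recursion, for $\|x_n-x^*\|^2$, gives convergence.

Some shortcuts are available. Aoyama and Kimura [14], using an idea of Suzuki [15], reduce the hybrid method to Halpern's iteration, whose convergence must then be supplied. Direct tracking of the path, as in the single-mapping theorem of [2], assumes $\lambda_{n+1}-\lambda_n=o(\lambda_n^2)$ for the step sizes and so excludes $\lambda_n=1/(n+2)$. Maingé's technique [16] uses a strict decrease that a general nonexpansive mapping does not provide.

The purpose of this paper is to remove stage (a) and the limit statement in (b). We bound the inner product in (b) by a small constant plus a difference $h_n-h_{n+1}$. Here $h_n$ is a multiple of the squared distance from $x_n$ to one point of Browder's path. Adding $\lambda_nh_n$ to $\|x_n-x^*\|^2$ absorbs this difference, so recursion (c) suffices. The lemma that supplies the point also constructs $x^*$, so no existence theorem for projections or variational inequalities is needed.

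The ingredients have the following sources. The path is Browder's [10], and we prove its convergence by Halpern's elementary argument [4]. The telescoping inequality (2.2) is familiar from Baillon's nonlinear ergodic theory [17], and its linear model is Riesz's proof of the mean ergodic theorem [18]. The closest earlier argument is that of Shioji and Takahashi [11]. They average a similar inequality with Banach limits and then use asymptotic regularity to recover (b). Our contribution is to insert the telescoping term directly into recursion (c), a step we have not seen elsewhere.

We use the following definitions.

(1) $F$ is *boundedly Lipschitzian* if it is Lipschitzian on every bounded set.

(2) $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$.

(3) $T:H\to H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if

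$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in H. \tag{1.2}$$

It is *nonexpansive* if this holds with $\kappa=0$.

We write $\mathrm{Fix}(T)$ for the fixed point set of $T$ and $T_\alpha$ for $\alpha I+(1-\alpha)T$. All limits are in norm, and $o(\cdot)$ refers to $n\to\infty$.

## 2. Preliminaries

Throughout, $F$ is boundedly Lipschitzian and $\eta$-strongly monotone, and the starting point $x_0$ belongs to $C$. As in [5, 6], let $B$ be the closed ball with center $x_0$ and radius $R=2\|Fx_0\|/\eta$, let $L>0$ be a Lipschitz constant of $F$ on $B$, and fix $0<\mu<\eta/L^2$. Put

$$G=I-\mu F,\qquad \tau=\mu\eta/2.$$

Problem (1.1) has at most one solution, since adding the inequalities for two solutions $p,q$ gives $\eta\|p-q\|^2\le0$. If $Fx_0=0$, then $x_0$ is the solution and every algorithm below stays at $x_0$. We therefore assume $R>0$. Then $\eta\le L$, and so $0<\tau<1/2$.

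The first two lemmas are standard computations; compare [2, 5, 6].

**Lemma 2.1.** (i) *For all $a,b\in H$,*

$$\|a\|^2\le\|a-b\|^2+2\langle b,a\rangle. \tag{2.1}$$

(ii) *If $U:H\to H$ is nonexpansive, then for all $x,z\in H$,*

$$2\langle z-Uz,Ux-z\rangle\le\|x-z\|^2-\|Ux-z\|^2. \tag{2.2}$$

(iii) *If $T$ is a $\kappa$-strict pseudo-contraction, $A=I-T$, and $\kappa\le\alpha<1$, then*

$$\|T_\alpha x-T_\alpha y\|^2\le\|x-y\|^2-(1-\alpha)(\alpha-\kappa)\|Ax-Ay\|^2. \tag{2.3}$$

*Thus $T_\alpha$ is nonexpansive. It has the same fixed points as $T$.*

*Proof.* The two sides of (2.1) differ by $\|b\|^2$. For (ii), take $a=Ux-z$ and $b=Uz-z$. For (iii), substituting $T=I-A$ shows that (1.2) is equivalent to

$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\|Ax-Ay\|^2. \tag{2.4}$$

Now write $T_\alpha=I-(1-\alpha)A$ and expand the square. □

**Lemma 2.2.** *$G$ is a contraction of $B$ into itself with coefficient $1-\tau$.*

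*Proof.* For $x,y\in B$,

$$\|Gx-Gy\|^2\le(1-2\mu\eta+\mu^2L^2)\|x-y\|^2\le(1-2\tau)\|x-y\|^2\le(1-\tau)^2\|x-y\|^2.$$

Hence $\|Gx-x_0\|\le(1-\tau)R+\mu\|Fx_0\|=R$. □

The next lemma involves no iteration. The first paragraph of its proof is Halpern's argument for Browder's theorem.

**Lemma 2.3.** *Let $S:H\to H$ be nonexpansive with $Sx_0=x_0$. Then $\mathrm{VI}(\mathrm{Fix}(S),F)$ has a solution $x^*\in B$, and for each $\varepsilon>0$ there are $z\in B$ and $K>0$ such that*

$$2\mu\langle -Fx^*,y-x^*\rangle\le\varepsilon+2K\langle z-Sz,y-z\rangle,\quad\forall y\in B. \tag{2.5}$$

*Proof.* Note that $S(B)\subset B$. For $u\in B$ and $t>0$, the contraction $z\mapsto(Sz+tu)/(1+t)$ of $B$ has a fixed point $z_t$, that is,

$$z_t-Sz_t=t(u-z_t). \tag{2.6}$$

By the Cauchy–Schwarz inequality, $I-S$ is monotone. Hence, for $0<s<t$,

$$\begin{aligned}0&\ge2\langle t(z_t-u)-s(z_s-u),z_t-z_s\rangle\\&=(t+s)\|z_t-z_s\|^2+(t-s)\left(\|z_t-u\|^2-\|z_s-u\|^2\right).\end{aligned}$$

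It follows that $\|z_t-z_s\|^2\le\|z_s-u\|^2-\|z_t-u\|^2$. So the bounded quantity $\|z_t-u\|^2$ converges monotonically as $t\downarrow0$, and $z_t$ is Cauchy. Call its limit $Pu$. By (2.6), $Pu\in B\cap\mathrm{Fix}(S)$.

For $q\in\mathrm{Fix}(S)$, monotonicity and (2.6) give $\langle u-z_t,z_t-q\rangle\ge0$, and therefore

$$\langle u-Pu,Pu-q\rangle\ge0. \tag{2.7}$$

Adding (2.7) for the pairs $(u,Pv)$ and $(v,Pu)$ gives $\|Pu-Pv\|^2\le\langle u-v,Pu-Pv\rangle$. Thus $P$ is nonexpansive, and the contraction $PG$ has a fixed point $x^*\in B$.

Take $u=Gx^*$. Then $Pu=x^*$ and $u-x^*=-\mu Fx^*$, so (2.7) is (1.1). Finally, for $y\in B$,

$$\begin{aligned}\langle u-x^*,y-x^*\rangle-\langle u-z_t,y-z_t\rangle&=\langle z_t-x^*,(y-x^*)+(u-z_t)\rangle\\&\le4R\|z_t-x^*\|.\end{aligned}$$

In view of (2.6), this proves (2.5) with $z=z_t$ and $K=1/t$ for small $t$. □

For an integer $N\ge1$, we say that $\{\lambda_n\}\subset(0,1)$ satisfies *condition $(\Lambda_N)$* if

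(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\lambda_{n+N}-\lambda_n\le e_n+o(\lambda_n)$ for some $e_n\ge0$ with $\sum_ne_n<\infty$.

Part (iii) holds if $\sum_n|\lambda_{n+N}-\lambda_n|<\infty$, and also if $\lambda_n/\lambda_{n+N}\to1$.

The last lemma is a variant of the usual recursion lemma [8] that admits a telescoping term. Section 3 uses only $N=1$.

**Lemma 2.4.** *Assume $(\Lambda_N)$. If $\varepsilon>0$, $a_n\ge0$, $0\le h_n\le M$, and*

$$a_{n+1}\le(1-\tau\lambda_n)a_n+\lambda_n(\varepsilon+h_n-h_{n+N})+o(\lambda_n), \tag{2.8}$$

*then $\limsup_na_n\le2\varepsilon/\tau$.*

*Proof.* Put $r_n=\sum_{k=n}^{n+N-1}\lambda_kh_k+M\sum_{k\ge n}e_k$. Then $0\le r_n\to0$ and

$$r_{n+1}-r_n=\lambda_{n+N}h_{n+N}-\lambda_nh_n-Me_n\le\lambda_n(h_{n+N}-h_n)+o(\lambda_n).$$

Add this to (2.8). Since $\tau\lambda_nr_n=o(\lambda_n)$, the numbers $b_n=a_n+r_n$ satisfy $b_{n+1}\le(1-\tau\lambda_n)b_n+2\varepsilon\lambda_n$ from some index $m$ on. As $\sum_n\lambda_n=\infty$,

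$$a_n-\frac{2\varepsilon}{\tau}\le b_n-\frac{2\varepsilon}{\tau}\le\Big(b_m-\frac{2\varepsilon}{\tau}\Big)\prod_{k=m}^{n-1}(1-\tau\lambda_k)\longrightarrow0.\qquad\square$$

## 3. Convergence of the Hybrid Iterative Algorithm

Let $T:H\to H$ be a $\kappa$-strict pseudo-contraction, let $x_0\in\mathrm{Fix}(T)$, and let $F$ and $\mu$ be as in Section 2. Given $\lambda_n\in(0,1)$ and $\kappa\le\alpha_n\le\alpha<1$, the algorithm is

$$x_{n+1}=(I-\mu\lambda_nF)T_{\alpha_n}x_n\quad(n\ge0). \tag{3.1}$$

In this setting He and Liang proved the following.

**Theorem 3.1** (see [6, Theorem 3.2]). *Suppose that $\lambda_n\to0$, that $\sum_n\lambda_n=\infty$, and that one of the following holds:*

(i) *$\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;*

(ii) *$\lambda_{n-1}/\lambda_n\to1$ and $|\alpha_n-\alpha_{n-1}|/\lambda_n\to0$.*

*Then the sequence (3.1) converges strongly to the unique solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

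Under either alternative, $(\Lambda_1)$ holds and $\alpha_{n+1}-\alpha_n\to0$. Theorem 3.1 is therefore contained in the next statement.

**Theorem 3.2.** *In the setting of (3.1), assume $(\Lambda_1)$ and $\alpha_{n+1}-\alpha_n\to0$. Then $\{x_n\}$ converges strongly to the unique solution $x^*$ of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

*Proof.* Put $y_n=T_{\alpha_n}x_n$, so that

$$x_{n+1}=(1-\lambda_n)y_n+\lambda_nGy_n.$$

Both $T_{\alpha_n}$ and $G$ map $B$ into itself. Hence $x_n,y_n\in B$ and $\|x_{n+1}-y_n\|\le2R\lambda_n\to0$.

Fix $\varepsilon>0$, take $x^*,z,K$ from Lemma 2.3 with $S=T_\kappa$, and write $a_n=\|x_n-x^*\|^2$. The vector

$$x_{n+1}-x^*+\mu\lambda_nFx^*=(1-\lambda_n)(y_n-x^*)+\lambda_n(Gy_n-Gx^*)$$

has norm at most $(1-\tau\lambda_n)\|y_n-x^*\|$. By (2.1),

$$a_{n+1}\le(1-\tau\lambda_n)\|y_n-x^*\|^2+2\mu\lambda_n\langle-Fx^*,x_{n+1}-x^*\rangle. \tag{3.2}$$

Put $K_n=K(1-\kappa)/(1-\alpha_n)$, so that $K(z-Sz)=K_n(z-T_{\alpha_n}z)$. By (2.5) and (2.2),

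$$2\mu\langle-Fx^*,y_n-x^*\rangle\le\varepsilon+K_n\|x_n-z\|^2-K_n\|y_n-z\|^2. \tag{3.3}$$

Now $\{K_n\}$ is bounded, $K_{n+1}-K_n\to0$, and $x_{n+1}-y_n\to0$. With the bounded sequence $h_n=K_n\|x_n-z\|^2$, inequality (3.3) thus becomes

$$2\mu\langle-Fx^*,x_{n+1}-x^*\rangle\le\varepsilon+h_n-h_{n+1}+o(1). \tag{3.4}$$

Insert (3.4) and $\|y_n-x^*\|^2\le a_n$ into (3.2). Lemma 2.4 gives $\limsup_na_n\le2\varepsilon/\tau$, and $\varepsilon$ was arbitrary. □

This completes the proof of the main theorem of [6]. One further estimate removes the condition on the variation of $\{\alpha_n\}$.

**Theorem 3.3.** *In the setting of (3.1), condition $(\Lambda_1)$ implies $x_n\to x^*$ for every sequence $\{\alpha_n\}\subset[\kappa,\alpha]$.*

*Proof.* Keep the notation above; inequality (3.2) remains valid. We have $y_n=\beta_nx_n+(1-\beta_n)Sx_n$ with $\beta_n=(\alpha_n-\kappa)/(1-\kappa)\in[0,\alpha]$. Put $d_n=\|y_n-Sx_n\|=\beta_n\|x_n-Sx_n\|$. Applying (2.3) to the nonexpansive mapping $S$ gives

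$$\|y_n-x^*\|^2\le a_n-\beta_n(1-\beta_n)\|x_n-Sx_n\|^2\le a_n-(1-\alpha)d_n^2. \tag{3.5}$$

By (2.5) and (2.2), inequality (3.3) also holds with $Sx_n$ and $K$ in place of $y_n$ and $K_n$. Moreover $\|x_{n+1}-Sx_n\|\le d_n+2R\lambda_n$. So, with $h_n=K\|x_n-z\|^2$ and $D=2\mu\|Fx^*\|+4RK$,

$$2\mu\langle-Fx^*,x_{n+1}-x^*\rangle\le\varepsilon+h_n-h_{n+1}+Dd_n+o(1). \tag{3.6}$$

Insert (3.5) and (3.6) into (3.2). Since $1-\tau\lambda_n\ge1/2$, the terms containing $d_n$ total at most

$$D\lambda_nd_n-\frac{1-\alpha}{2}d_n^2\le\frac{D^2\lambda_n^2}{2(1-\alpha)}=o(\lambda_n).$$

Lemma 2.4 applies as before. □

## 4. The Parallel and Cyclic Algorithms

The same method proves the other two convergence theorems of [6]. Let $T_i:H\to H$ be a $\kappa_i$-strict pseudo-contraction for $1\le i\le N$, let $x_0\in C=\bigcap_{i=1}^N\mathrm{Fix}(T_i)$, and let $F$ and $\mu$ be as in Section 2.

The parallel algorithm is (3.1) with $T=\sum_i\gamma_iT_i$ and $\kappa=\max_i\kappa_i$, where $\gamma_i>0$ and $\sum_i\gamma_i=1$. The following contains [6, Theorem 4.1].

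**Theorem 4.1.** *If $(\Lambda_1)$ holds and $\kappa\le\alpha_n\le\alpha<1$, then the parallel algorithm converges strongly to the unique solution of $\mathrm{VI}(C,F)$.*

*Proof.* Put $A_i=I-T_i$ and $A=I-T=\sum_i\gamma_iA_i$. Averaging (2.4) gives

$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\sum_i\gamma_i\|A_ix-A_iy\|^2\ge(1-\kappa)\|Ax-Ay\|^2.$$

So $T$ is a $\kappa$-strict pseudo-contraction. With $y=x_0$, the first inequality shows that $Ax=0$ forces every $A_ix=0$. Hence $\mathrm{Fix}(T)=C$, and Theorem 3.3 applies. Under the hypotheses of [6], Theorem 3.2 suffices. □

For the cyclic algorithm, fix constants $\alpha_i\in(\kappa_i,1)$ for $1\le i\le N$. Put $S_n=\alpha_iI+(1-\alpha_i)T_i$ when $i\equiv n+1\pmod N$, and define

$$x_{n+1}=(I-\mu\lambda_nF)S_nx_n\quad(n\ge0). \tag{4.1}$$

The following contains [6, Theorem 4.2].

**Theorem 4.2.** *If $(\Lambda_N)$ holds, then the sequence (4.1) converges strongly to the unique solution $x^*$ of $\mathrm{VI}(C,F)$.*

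*Proof.* The mappings $U_n=S_{n+N-1}\cdots S_n$ are nonexpansive and $N$-periodic in $n$. By (2.3) with $y=x_0$, each factor either fixes its argument or moves it strictly closer to $x_0$. So $U_nx=x$ holds exactly when every factor fixes $x$; that is, $\mathrm{Fix}(U_n)=C$.

Fix $\varepsilon>0$ and apply Lemma 2.3 to $U_0,\dots,U_{N-1}$. By uniqueness, each application gives the same $x^*$. Extend the resulting points $z_n$ and constants $K_n$ periodically. By (2.5) and (2.2),

$$2\mu\langle-Fx^*,U_nx-x^*\rangle\le\varepsilon+K_n\|x-z_n\|^2-K_n\|U_nx-z_n\|^2,\quad\forall x\in B. \tag{4.2}$$

Put $y_n=S_nx_n$ and $a_n=\|x_n-x^*\|^2$. As in Theorem 3.2, we have $x_n\in B$, $\|x_{n+1}-y_n\|\le2R\lambda_n$, $\|y_n-x^*\|^2\le a_n$, and (3.2). Nonexpansiveness then gives

$$\|x_{n+N}-U_nx_n\|\le2R(\lambda_n+\dots+\lambda_{n+N-1})\longrightarrow0.$$

With the bounded sequence $g_n=K_n\|x_n-z_n\|^2$, inequality (4.2) at $x=x_n$ therefore becomes

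$$2\mu\langle-Fx^*,x_{n+N}-x^*\rangle\le\varepsilon+g_n-g_{n+N}+o(1).$$

Replace $n$ by $n+1-N$ and insert the result into (3.2). This gives (2.8) with $h_n=g_{n+1-N}$ for $n\ge N-1$. Hence $\limsup_na_n\le2\varepsilon/\tau$ for every $\varepsilon>0$. □
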